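# ABOUT THE TECHNOLOGIES FOR WHICH A STOCK MARKET SATISFIES THE THEOREMS OF WELFARE ECONOMICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper treats the notion of constrained feasibility and the objective of the firm as unknowns, in a finite-horizon stock market economy with one good per node and convex technologies. A notion is any closed, preference-independent set of attainable allocations that permits initial transfers and contains the first-best allocations supported by the stock market. If every technology is a chain of one-period projects, with constant returns after the first period, the Second Theorem of Welfare Economics holds for an explicit notion and a recursive Drèze criterion. We prove the converse for one firm, at least three consumers, a branching event tree and a technology generated by efficient plans of positive continuation value. If such a technology is not a chain, then for every notion there is an open set of preferences at which optima exist and none can be decentralized. In the same setting, every criterion that satisfies the Second Theorem accepts the recursive Drèze decisions at all regular states, and both welfare theorems can hold together only under Diamond's multiplicative uncertainty. For several firms and enough consumers, we obtain the corresponding necessary condition on the aggregate technology at nondegenerate efficient plans.

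**Key words:** *incomplete markets, stock market, constrained optimality, Drèze criterion, constant returns, theorems of welfare economics*

**Mathematics Subject Classification:** 49J52, 90C26, 91B38, 91B50

## 1 Introduction

The mathematical subject of this paper is an inverse problem in multi-objective optimization. The first-order conditions are prescribed, because they are those of a market, and we ask whether there is any feasible set whose optima satisfy them. The set is not assumed to be convex or smooth.

The paper has two aims: (1) to find the technologies for which a multi-period stock market satisfies a welfare theorem in some constrained sense, and (2) to find the objective that such a theorem imposes on the firm.

With two periods, Diamond [6] and Drèze [9] consider a planner who chooses production plans, portfolios and initial transfers. Every optimum of this planner is an equilibrium in which each firm uses the share-weighted average of its owners' state prices. Under Diamond's multiplicative uncertainty the converse also holds. In general it does not (see [9] and Dierker–Dierker–Grodal [8]).

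Bonnisseau and Lachiri [1, 2] extend the construction to many periods. Their planner also chooses the future stock prices, so that the feasible set is independent of preferences, as in the Arrow–Debreu model. They derive a multi-period Drèze criterion, and they give in [2] a three-period optimum that is not an equilibrium. Their example leaves open whether the fault lies with this planner, with this criterion, or with the stock market itself.

We therefore allow any closed, preference-independent set of attainable allocations that permits initial transfers and contains the first-best allocations supported by the stock market. We also allow any criterion that selects efficient production plans. The answer then depends on the technology. Call a technology a *chain* if it is a sum of one-period technologies, one for each non-terminal node, with constant returns at every node except possibly the first.

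* If all technologies are chains, the Second Theorem holds for every horizon and for any numbers of firms and consumers. The planner must price each stock at the cost of its current project, and the firms follow a recursive version of Drèze's criterion (Theorem 4.3).
* With $J$ firms and at least $J(J+2)$ consumers, suppose that the aggregate technology lacks these constant returns at one nondegenerate efficient plan. Then, for every notion of feasibility, there is an open set of preferences at which optima exist and none is an equilibrium, whatever the firms do (Theorem 4.6).
* For one firm, at least three consumers, a branching tree and a technology generated by efficient plans of positive continuation value, the classification is complete (Theorem 4.7). The Second Theorem is possible exactly for chains. Any criterion that achieves it contains the recursive Drèze criterion at regular states. Both theorems are possible exactly for chains with multiplicative uncertainty.

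In the last setting, as soon as shares are retraded, no notion of feasibility rescues the criterion of [1, 2] (Corollary 4.8).

Earlier inefficiency theorems fix the planner's instruments and show that equilibria can typically be improved (see Geanakoplos–Polemarchakis [13], Geanakoplos–Magill–Quinzii–Drèze [12], Citanna–Kajii–Villanacci [5] and Magill–Quinzii [18]). Here the conclusion covers a whole class of planners at once. The class does not include planners whose constraints depend on preferences through the reopening of markets, or on the status quo as in Grossman [14].

Other multi-period objectives have been proposed by Grossman–Hart [15], Drèze–Lachiri–Minelli [10] and Dierker [7]. Constant returns are known to tie the value of a firm to its capital (Hayashi [16]) and to give unanimity about the scale of investment (Carceles-Poveda–Coen-Pirani [4]; see Zierhut–Hara [21] for a survey of unanimity). Theorem 4.3 combines this idea with Drèze's argument, applied node by node. The main contribution lies in the converse statements, for which we know no precedent.

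Their proof rests on two observations. With enough consumers, the value of each portfolio can be read from the allocation alone. The consumers' first-order conditions then say that a certain vector field is orthogonal to their marginal utilities. If this holds at all optima, the planner's set contains the integral curves of the field through its optima. These curves expand one period of production at constant returns.

Section 2 contains the mathematical tools. Section 3 describes the economy and the notions of feasibility. Section 4 states the results and proves the positive one. The converse statements are proved in Section 5.

## 2 A Propagation Principle

Let $\mathcal V$ be the set of functions $V(x)=\sum_{k=1}^n v_k(x_k)$ on $\mathbb R^n$ in which each $v_k$ is $C^2$, with $v_k''<0$ and $\inf v_k'>0$. We give $\mathcal V$ the topology of uniform convergence of gradients. We shall use the function $h(s)=\sqrt{1+s^2}-1$, which grows linearly and satisfies $|h'|<1$ and $h''>0$.

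The next result is a variant of Bony's theorem [3] and of its microlocal refinement (see Hörmander [17], Section 8.5). We prove it directly, because here the maxima must be global and the only test functions are those in $\mathcal V$.

**Theorem 2.1.** *Let $\varphi:\mathbb R^n\to[-\infty,\infty)$ be upper semicontinuous, let $V\in\mathcal V$, and let $\bar x$ maximize $\varphi+V$, with $\varphi(\bar x)$ finite. Let $X$ be a smooth vector field on an open neighborhood $O$ of $\bar x$, with local flow $\Phi_t$. Then at least one of the following holds.*

*(a) $\varphi(\Phi_t\bar x)=\varphi(\bar x)$ for all small $|t|$.*

*(b) For all $U$ in some nonempty open subset of $\mathcal V$, the function $\varphi+U$ has maximizers, and every maximizer $x$ lies in $O$ and satisfies $\nabla U(x)\cdot X(x)\ne0$.*

*Proof.* Suppose that (b) is false. Normalize $(\varphi+V)(\bar x)=0$ and put $H(x)=\sum_k h(x_k-\bar x_k)$. Choose $\kappa>0$ so small that $V_m=V-m\kappa H$ belongs to $\mathcal V$ for $m=1,2,3$. Then $\varphi+V_m\le -m\kappa H$. Fix a closed ball $B\subset O$ centered at $\bar x$. For $m=1,2$ and small $|t|$, define on $B$

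$$f_{m,t}=V_m\circ\Phi_{-t},\qquad \mu_m(t)=\max_B\,(\varphi+f_{m,t}).$$

We claim that, for small $|t|$, every point $x_t$ at which this maximum is attained satisfies

$$\nabla f_{m,t}(x_t)\cdot X(x_t)=0. \tag{2.1}$$

As $t\to0$, $f_{m,t}$ tends to $V_m$ in $C^2(B)$, and all the points $x_t$ tend to $\bar x$. Hence $\theta=\nabla f_{m,t}(x_t)-\nabla V_3(x_t)$ tends to $0$, and $\tilde V(x)=V_3(x)+\theta\cdot(x-\bar x)$ belongs to $\mathcal V$.

The Hessian of $\tilde V-f_{m,t}$ is close on $B$ to that of $-(3-m)\kappa H$. This difference is therefore strictly concave on $B$, and its gradient vanishes at $x_t$. It follows that $x_t$ is the unique maximizer of $\varphi+\tilde V$ on $B$. Outside $B$ we have $\varphi+\tilde V\le-c\|x-\bar x\|$ for some $c>0$, whereas $(\varphi+\tilde V)(\bar x)=0$.

Consequently, for $U$ near $\tilde V$, the function $\varphi+U$ has global maximizers. They lie in $B$ and tend to $x_t$ as $U\to\tilde V$. Since $\nabla\tilde V(x_t)=\nabla f_{m,t}(x_t)$, a failure of (2.1) would give (b). This proves the claim.

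The function $\mu_m$ is Lipschitz, and $\mu_m(s)\ge\varphi(x_t)+f_{m,s}(x_t)$, with equality at $s=t$. At every point of differentiability we thus have

$$\mu_m'(t)=(\partial_t f_{m,t})(x_t)=-\nabla f_{m,t}(x_t)\cdot X(x_t)=0.$$

So $\mu_1=\mu_2=0$ near $t=0$. At a maximizer $x_t$ for $m=2$,

$$0=\varphi(x_t)+f_{1,t}(x_t)-\kappa H(\Phi_{-t}x_t)\le-\kappa H(\Phi_{-t}x_t).$$

Hence $x_t=\Phi_t\bar x$, and $\varphi(x_t)=-V(\bar x)=\varphi(\bar x)$. ∎

The second tool is a form of the classical observation that a convex function cannot have flat, non-parallel level sets (compare Fenchel [11]). Let $K\subset\mathbb R\times\mathbb R^b$ be nonempty, closed and convex. Call $(p,r)$ a *pair* if some $(c,r)\in K$ maximizes $(c',r')\mapsto c'+p\cdot r'$ on $K$. The pair is *positive* if $p\gg0$ and $r\gg0$.

**Lemma 2.2.** *Suppose that $(\tilde p,r)$ is a pair whenever $(p,r)$ is a positive pair, $\tilde p\gg0$ and $\tilde p\cdot r=p\cdot r$. Then the vectors $r$ of all positive pairs are proportional.*

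*Proof.* Put $\sigma(p)=\sup_{(c,r)\in K}(c+p\cdot r)$. In the situation of the hypothesis, $\sigma(\tilde p)=\sigma(p)$. Any two pairs satisfy the monotonicity inequality $(p'-p)\cdot(r'-r)\ge0$.

Take positive pairs $(p,r)$ and $(p',r')$ with $\sigma(p)\le\sigma(p')$, and put $d=p'-p$. Then $d\cdot r\ge0$. Otherwise $\lambda p'\cdot r=p\cdot r$ for some $\lambda>1$, and

$$\sigma(p)=\sigma(\lambda p')\ge\sigma(p')+(\lambda-1)p'\cdot r'>\sigma(p').$$

Let $\varepsilon>0$ be smaller than all coordinates of $p$ and $p'$. Consider a positive pair $(\hat p,\hat r)$ with $\hat p\in[p,p']$, and any pair $(\check p,\check r)$. If $\delta\perp\hat r$ and $\|\delta\|\le\varepsilon$, then $(\hat p+\delta,\hat r)$ is a pair. Applying monotonicity and maximizing over $\delta$ gives

$$\varepsilon\operatorname{dist}(\check r,\mathbb R\hat r)\le(\check p-\hat p)\cdot(\check r-\hat r). \tag{2.2}$$

If $d\cdot r=0$, apply (2.2) to the pairs $(p',r)$ and $(p',r')$, and the proof is finished.

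Suppose that $d\cdot r>0$, so that $d\cdot r'>0$ as well. The open segment $]p,p'[$ lies in the open set

$$\{\tilde p\gg0:\ \tilde p\cdot r>p\cdot r,\ \ \tilde p\cdot r'<p'\cdot r'\}.$$

Each point of this set lies between two of its own multiples at which $\sigma$ is finite. So $\sigma$ is finite on this set, and the supremum is attained there.

Choose pairs $(p_k,r_k)$ with $p_k=p+kd/N$, $r_0=r$ and $r_N=r'$. By monotonicity, $d\cdot r\le d\cdot r_k\le d\cdot r'$. For large $N$, we show by induction that $r_k\ge r$. Suppose that this holds for $k$, fix a coordinate $l$, and put $t=d\cdot r_k/(Nr_k(l))$. Then $0<t<\varepsilon$, provided $N$ exceeds a bound independent of $k$ and $l$. With $e_l$ the $l$-th unit vector, the hypothesis shows that $(p_{k+1}-te_l,r_k)$ is a pair. Monotonicity gives $r_{k+1}(l)\ge r_k(l)$.

All these pairs are therefore positive, and summing (2.2) gives

$$\sum_{k<N}\operatorname{dist}(r_{k+1},\mathbb Rr_k)\le\frac{d\cdot(r'-r)}{N\varepsilon}.$$

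The angle between $r_k$ and $r_{k+1}$ is at most $2\operatorname{dist}(r_{k+1},\mathbb Rr_k)/\|r\|$. Letting $N\to\infty$, the angle between $r$ and $r'$ is zero. ∎

We also record a standard fact (see Rockafellar [20], Section 9).

**Lemma 2.3.** *Let $A_1,\dots,A_m$ be nonempty closed convex sets whose sum lies in a closed convex set $C$ containing no line. Then addition is a proper map on $\prod_kA_k$. In particular, $\sum_kA_k$ is closed.*

*Proof.* An unbounded sequence with bounded sums would give recession directions $d_k$ of the sets $A_k$, not all zero, with $\sum_kd_k=0$. Each $d_k$, and hence each $-d_k$, would be a recession direction of $C$. ∎

## 3 Notions of Constrained Pareto Optimality

We use the model and the notation of [2]. The finite event tree $\mathfrak D$ has root $\xi_0$, and its terminal nodes are those of date $T\ge1$. The sets $\mathfrak D^+$, $\mathfrak D_-$ and $\mathfrak D^+_-$ consist of the non-initial nodes, the non-terminal nodes, and the nodes that are both. The predecessor of $\xi$ is $\xi^-$, and $\xi^+$ is the set of its immediate successors. There is one good at each node, and $\mathbf 1_\xi$ is the corresponding unit vector.

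There are $I$ consumers. An *allocation* $z=(z^i)$ lists their net trades $z^i\in\mathbb R^{\mathfrak D}$, that is, consumption minus endowment. Consumption sets are the whole space. A *profile* is a list of continuous, quasi-concave, strictly increasing utility functions $u^i(z^i)$. We denote by $\mathcal Q$ the set of profiles

$$u^i(z^i)=z^i(\xi_0)+\sum_{\eta\in\mathfrak D^+}v^i_\eta(z^i(\eta))$$

for which $V=\sum_{i,\eta}v^i_\eta$ belongs to $\mathcal V$. It carries the topology of $\mathcal V$.

There are $J$ firms. Throughout, each production set $Y^j\subset\mathbb R^{\mathfrak D}$ is nonempty, closed and convex and satisfies free disposal, and $Y=\sum_jY^j$ is closed and contains no line.

A *price vector* is a vector $\rho\gg0$ with $\rho(\xi_0)=1$. It is determined by its *ratios* $(\rho(\eta)/\rho(\xi))_{\eta\in\xi^+}$, which can be chosen freely at each $\xi\in\mathfrak D_-$. A plan $y^j$ is *efficient* if it maximizes some price vector on $Y^j$.

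Stock prices are vectors $q(\xi)\in\mathbb R^J$, equal to zero at terminal nodes. The shares held after trade at $\xi\in\mathfrak D_-$ form a nonnegative $I\times J$ matrix $a(\xi)$ whose columns sum to one. Given plans $y^j\in Y^j$, put $r(\eta)=q(\eta)+y(\eta)\in\mathbb R^J$. We say that $(y,q,a)$ *finances* $z$ if $\sum_iz^i(\xi_0)=\sum_jy^j(\xi_0)$ and

$$z^i(\eta)=a^i(\eta^-)\cdot r(\eta)-a^i(\eta)\cdot q(\eta)\qquad(\eta\in\mathfrak D^+). \tag{3.1}$$

The last term is zero at terminal nodes. There is no individual constraint at $\xi_0$, because initial transfers are allowed.

Let $E_\xi$ be the space of vectors that vanish outside $\{\xi\}\cup\xi^+$. The *payoff* of such a vector is its restriction to $\xi^+$. The *project* of firm $j$ at $\xi\in\mathfrak D_-$ is the vector $g^j_\xi\in E_\xi$ with payoff $(r_j(\eta))_{\eta\in\xi^+}$ and with

$$g^j_\xi(\xi)=-q_j(\xi)\quad(\xi\ne\xi_0),\qquad g^j_{\xi_0}(\xi_0)=y^j(\xi_0).$$

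The projects determine $y^j=\sum_\xi g^j_\xi$ and the future stock prices. The financing conditions become

$$z^i=\sum_{j,\xi}a^i_j(\xi)\,g^j_\xi+\tau^i\mathbf 1_{\xi_0},\qquad\sum_i\tau^i=0. \tag{3.2}$$

A price vector $\rho$ *supports* $(y^j,q_j)$ if $y^j$ maximizes $\rho$ on $Y^j$ and $\rho\cdot g^j_\xi=0$ for all $\xi\in\mathfrak D^+_-$. The second condition says that future stock prices are the values, under $\rho$, of the subsequent dividends.

**Definition 3.1.** A *notion of feasibility* is a closed set $F$ of allocations such that:

(F1) $\sum_iz^i\in Y$ for all $z\in F$;

(F2) $F$ is stable under transfers at $\xi_0$ that sum to zero;

(F3) $F$ contains every allocation financed by some $(y,q,a)$ for which a single price vector supports all the pairs $(y^j,q_j)$.

Given a profile, an allocation $z\in F$ is *$F$-optimal* if no element of $F$ is strictly preferred to it by every consumer.

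The allocations in (F3) are the outcomes of the stock market when all consumers have the same state prices and the firms maximize profit at these prices. For such preferences they are first-best. Thus (F3) only forbids a planner who cannot do what the market does when there is no disagreement.

The set of all attainable allocations is a notion of feasibility. So is the closure of the set used in [2], with or without a no-arbitrage restriction on prices.

**Definition 3.2.** The technology $Y^j$ is a *chain* if

$$Y^j=\sum_{\xi\in\mathfrak D_-}K^j_\xi-\mathbb R^{\mathfrak D}_+,$$

where each $K^j_\xi\subset E_\xi$ is nonempty, closed and convex, and is a cone when $\xi\ne\xi_0$. It is a *Diamond chain* if these sets can be chosen so that

$$K^j_\xi=\mathbb R_+\gamma^j_\xi\quad(\xi\ne\xi_0),\qquad K^j_{\xi_0}\subset\mathbb R\mathbf 1_{\xi_0}+\mathbb R_+\gamma^j_{\xi_0},$$

for some vectors $\gamma^j_\xi\in E_\xi$ with $\gamma^j_{\xi_0}(\xi_0)=0$.

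In a chain, the firm chooses the scale and the risk profile of its investment at each node. In a Diamond chain, it chooses only the scale. When $T=1$, every technology is a chain.

When all technologies are chains, we fix such decompositions and let $F^*$ be the set of allocations (3.2) with $g^j_\xi\in K^j_\xi$. This planner must set each future stock price equal to the cost of the project undertaken at that node.

**Lemma 3.3.** *(a) If $Y^j$ is a chain, then $\rho$ supports $(y^j,q_j)$ if and only if each $g^j_\xi$ belongs to $K^j_\xi$ and maximizes $\rho$ on it.*

*(b) If all technologies are chains, then $F^*$ is a notion of feasibility.*

*Proof.* (a) Since $\rho\gg0$, its maximizers on $Y^j$ are the sums of maximizers $k_\xi$ on the sets $K^j_\xi$. On the cones, $\rho\cdot k_\xi=0$. By backward induction, a vector has only one decomposition $\sum_\xi k_\xi$ with $k_\xi\in E_\xi$ and $\rho\cdot k_\xi=0$ for $\xi\ne\xi_0$. Both implications follow.

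(b) Properties (F1) and (F2) are immediate, and (F3) follows from (a). Closedness follows from Lemma 2.3, because the shares range over a compact set. ∎

## 4 Equilibrium Allocations and the Theorems of Welfare Economics

A price vector $\pi^i$ is a *state price* of consumer $i$ at $z^i$ if $\pi^i\cdot z'>\pi^i\cdot z^i$ whenever $u^i(z')>u^i(z^i)$. For profiles in $\mathcal Q$, the only state price is $\nabla u^i(z^i)$.

**Definition 4.1.** A list $(z,y,q,a,\pi)$ is a *pre-equilibrium* if $(y,q,a)$ finances $z$, each $\pi^i$ is a state price at $z^i$, and for all $i$, $j$ and $\xi\in\mathfrak D_-$,

$$\pi^i(\xi)q_j(\xi)\ge\sum_{\eta\in\xi^+}\pi^i(\eta)r_j(\eta),\quad\text{with equality if }a^i_j(\xi)>0. \tag{4.1}$$

By Lemma 4.2 of [2], this says that markets clear and that every consumer optimizes, after suitable initial transfers. Nothing is required of the firms.

**Definition 4.2.** A *criterion* for firm $j$ is any set $R^j$ of lists $(y^j,q_j,a_j,\pi)$ in which $y^j$ is efficient. An *$R$-equilibrium* is a pre-equilibrium with $(y^j,q_j,a_j,\pi)\in R^j$ for all $j$. The *Second Theorem holds* for $(F,R)$ if, for every profile, every $F$-optimum is the allocation of an $R$-equilibrium. The *First Theorem holds* if, for every profile, every $R$-equilibrium allocation is $F$-optimal.

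The criterion of Bonnisseau and Lachiri requires $y^j$ to maximize the price vector

$$\bar\pi^j(\eta)=\sum_ia^i_j(\eta^-)\pi^i(\eta)\qquad(\eta\in\mathfrak D^+). \tag{4.2}$$

The *recursive Drèze criterion* requires it to maximize the price vector $\rho^j$ with ratios

$$\frac{\rho^j(\eta)}{\rho^j(\xi)}=\frac{\sum_ia^i_j(\xi)\pi^i(\eta)}{\sum_ia^i_j(\xi)\pi^i(\xi)}\qquad(\eta\in\xi^+). \tag{4.3}$$

Both reduce to Drèze's criterion when $T=1$. In (4.2), the cost of an investment at $\xi$ is charged to those who arrive at $\xi$ with the shares. In (4.3), it is charged to those who leave with them.

For a chain, we also use *value maximization*, in the spirit of Makowski [19]. It requires $g^j_\xi\in K^j_\xi$ and

$$\pi^i\cdot k\le\sum_la^l_j(\xi)\,\pi^l\cdot g^j_\xi\qquad\text{for all }i,\ \xi\in\mathfrak D_-,\ k\in K^j_\xi. \tag{4.4}$$

On $E_\xi$, the linear form $\rho^j$ is a positive multiple of $\sum_ia^i_j(\xi)\pi^i$. Averaging (4.4) over $i$ and using Lemma 3.3 therefore shows that value maximization implies the recursive Drèze criterion.

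**Theorem 4.3.** *Let $I$, $J$ and the event tree be arbitrary.*

*(a) If all technologies are chains, the Second Theorem holds for $F^*$ and the recursive Drèze criterion.*

*(b) If all technologies are Diamond chains, both theorems hold for the corresponding set $F^*$ and value maximization.*

*Proof.* (a) Let $z$ be $F^*$-optimal, written as in (3.2), and let $P^i$ be the set of net trades that consumer $i$ strictly prefers to $z^i$. Let $\Delta$ be the convex set of all $d=(d^i)$ of the form

$$d^i=\theta^i\mathbf 1_{\xi_0}+\sum_{j,\xi}\Big[\big(b^i_j(\xi)-a^i_j(\xi)\big)g^j_\xi+a^i_j(\xi)\big(k^j_\xi-g^j_\xi\big)\Big],$$

where $\sum_i\theta^i=0$, $k^j_\xi\in K^j_\xi$, $b\ge0$ and $\sum_ib^i_j(\xi_0)=1$.

For $0<s<1$, the holdings $a+s(b-a)$, the projects $g+s(k-g)$ and the transfers $\tau+s\theta$ give an allocation $z+sd+O(s^2)$. This allocation belongs to $F^*$. Indeed, at $\xi\ne\xi_0$ we may divide the holdings of a stock by their positive sum and multiply the project by that sum.

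Each $P^i$ is open and convex and has $z^i$ in its closure. If $z+d$ belonged to $\prod_iP^i$, so would the allocation just constructed, for small $s$. Hence $z+\Delta$ and $\prod_iP^i$ are disjoint. Separation gives $\pi\ne0$ with $\pi\cdot d\le0$ on $\Delta$ and $\pi^i\cdot(z'-z^i)\ge0$ on $P^i$.

If $\pi^i\ne0$, the last inequality is strict by openness, and so $\pi^i\gg0$. Varying $\theta$ shows that the numbers $\pi^i(\xi_0)$ are equal. After normalization, every $\pi^i$ is thus a state price.

Varying $b$ at $\xi\ne\xi_0$ gives $\pi^i\cdot g^j_\xi\le0$, with equality if $a^i_j(\xi)>0$. This is (4.1). Varying $b$ at $\xi_0$ gives (4.1) there, with $q_j(\xi_0)=\max_i\sum_{\eta\in\xi_0^+}\pi^i(\eta)r_j(\eta)$. Varying $k$ shows that $g^j_\xi$ maximizes $\sum_ia^i_j(\xi)\pi^i$, and hence $\rho^j$, on $K^j_\xi$. By Lemma 3.3, $y^j$ maximizes $\rho^j$ on $Y^j$.

(b) An allocation belongs to $F^*$ if and only if there are numbers $s^i_j(\xi)\ge0$ and $c_j$ such that $z^i=\sum_{j,\xi}s^i_j(\xi)\gamma^j_\xi$ on $\mathfrak D^+$ and

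$$\sum_iz^i(\xi_0)=\sum_jc_j,\qquad c_j\mathbf 1_{\xi_0}+\sum_is^i_j(\xi_0)\gamma^j_{\xi_0}\in K^j_{\xi_0}.$$

So $F^*$ is convex. At an optimum $z$, the separation argument applies with $\Delta=F^*-z$. Replacing one project by $k$ and giving all of it to consumer $i$ yields (4.4). Taking $k=g^j_{\xi_0}$ at the root, and $k=tg^j_\xi$ with $t\ge0$ elsewhere, yields (4.1), with $q(\xi_0)$ defined as in (a).

Conversely, at an equilibrium with value maximization we have $z\in F^*$, and (4.4) gives $\sum_i\pi^i\cdot z'^i\le\sum_i\pi^i\cdot z^i$ for all $z'\in F^*$. Hence $z$ is $F^*$-optimal. ∎

The converse statements need two more definitions.

**Definition 4.4.** A notion $F$ *fails robustly* if there is a nonempty open set of profiles in $\mathcal Q$ for which $F$-optima exist and none of them is the allocation of a pre-equilibrium.

On such a set, for every criterion and all transfers, no optimum is an equilibrium and no equilibrium is an optimum.

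**Definition 4.5.** The family $r$ is *nondegenerate* if:

(i) for each node $\xi$ of date $T-1$, the vectors $r(\eta)$, $\eta\in\xi^+$, span $\mathbb R^J$;

(ii) for each $\eta\in\mathfrak D^+_-$, there are $J$ other successors $\eta_1,\dots,\eta_J$ of $\eta^-$ such that $r(\eta_1),\dots,r(\eta_J)$ are linearly independent.

The state $(r,a)$ is *regular* if, in addition, $a(\xi)$ has rank $J$ in (i), and the nodes in (ii) can be chosen so that the matrix $[a(\eta^-),a(\eta),a(\eta_1),\dots,a(\eta_J)]$ has independent columns.

Condition (ii) is the incompleteness of the market: no portfolio pays at the node $\eta$ alone. If $I\ge J(J+2)$ and $r$ is nondegenerate, then $(r,a)$ is regular for almost all $a$. For example, one can take the columns proportional to $(1,s,\dots,s^{I-1})$, with a different $s>0$ for each firm and node. We call these *Vandermonde shares*.

**Theorem 4.6.** *Let $I\ge J(J+2)$. Suppose that one price vector $\rho$ supports all the pairs $(y^j,q_j)$ and that $r=q+y$ is nondegenerate. Put $G_\xi=\sum_jg^j_\xi$. Then either*

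$$G_{\xi_0}+\sum_{\xi\in\mathfrak D^+_-}t_\xi G_\xi\in Y\qquad\text{for all }t\ge0, \tag{4.5}$$

*or every notion of feasibility fails robustly.*

All the plans in (4.5) have the same value under $\rho$. By (i), they form an unbounded set when $T\ge2$. In that case, robust failure follows as soon as the set of maximizers of $\rho$ on $Y$ is bounded.

Now let $J=1$. A plan $y$ is a *going concern* if some $\rho$ supports $(y,q)$ with $r(\eta)>0$ for all $\eta\in\mathfrak D^+$. In words, the plan is efficient, and the firm has a positive value, current dividend included, at every future node.

**Assumption (H).** There is one firm and $I\ge3$. Every node of date at most $T-2$ has at least two successors. The set $Y$ is the smallest closed convex set with free disposal that contains all the going concerns.

**Theorem 4.7.** *Suppose that (H) holds.*

*(a) The Second Theorem holds for some $(F,R)$ if and only if $Y$ is a chain. If $Y$ is not a chain, every notion of feasibility fails robustly.*

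*(b) Suppose that the Second Theorem holds for $(F,R)$. For profiles in $\mathcal Q$, every $F$-optimum financed at a regular state belongs to $F^*$. Moreover, $R$ contains every list $(y,q,a,\pi)$ in which $(r,a)$ is regular, the $\pi^i$ are price vectors satisfying (4.1), and the recursive Drèze criterion is met.*

*(c) Both theorems hold for some $(F,R)$ if and only if $Y$ is a Diamond chain.*

Parts (b) and (c) have content even when $T=1$. They derive Drèze's criterion and Diamond's assumption without postulating the planner's constraints.

**Corollary 4.8.** *If (H) holds and $T\ge2$, there is no notion of feasibility for which the Second Theorem holds with the criterion (4.2).*

**Example 4.9.** Let $T\ge2$ and $I\ge3$, and let the tree branch as in (H).

1. *Capital accumulation.* Let $Y$ consist of the plans with $y(\xi_0)\le-k(\xi_0)$ and $y(\eta)\le f_\eta(k(\eta^-))-k(\eta)$, where $k\ge0$ vanishes at terminal nodes. Each $f_\eta$ is $C^1$, concave and strictly increasing, with $f_\eta(0)=0$. A plan without disposal and with $k\gg0$ on $\mathfrak D_-$ is a going concern, for any $\rho$ such that $\rho(\xi)=\sum_{\eta\in\xi^+}\rho(\eta)f_\eta'(k(\xi))$. So (H) holds. If the $f_\eta$ are linear, $Y$ is a Diamond chain and both theorems hold. If they are strictly concave, the maximizer of $\rho$ is unique and every notion fails robustly.
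2. *Fixed dividends.* If $Y=\{d\}-\mathbb R^{\mathfrak D}_+$, with $d$ positive on $\mathfrak D^+$, every notion fails robustly. Up to free disposal and a third consumer, this covers the tree and the firm of the example in [2].
3. *Time to build.* Let $Y=\mathbb R_+d-\mathbb R^{\mathfrak D}_+$, where $d$ is negative at the root, zero at intermediate nodes and positive at terminal nodes. Then $d$ is a going concern, but $g_{\xi_0}\notin Y$. Every notion fails robustly, although returns to scale are constant.

**Remark 4.10.** With several firms, a necessary condition cannot bear on each firm separately, since a dominated firm may simply stay idle. This is why Theorem 4.6 concerns the aggregate technology. We do not claim a full classification for several firms or for two consumers.

## 5 Proofs

### 5.1 Reading portfolio values from an allocation

Let $x$ denote the restriction of an allocation to $\mathfrak D^+$, and write $x(\eta)=(z^i(\eta))_i\in\mathbb R^I$. A *representation* of $x$ is any triple $(r,q,a)$ of real arrays, with $q=0$ at terminal nodes, such that

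$$x(\eta)=a(\eta^-)r(\eta)-a(\eta)q(\eta)\qquad(\eta\in\mathfrak D^+).$$

No relation with the technologies is required. Regularity, and the projects at nodes other than $\xi_0$, are defined as before.

**Lemma 5.1.** *If $\bar x$ has a regular representation, there are an open neighborhood $O$ of $\bar x$ and smooth maps $W_\eta:O\to\mathbb R^I$, $\eta\in\mathfrak D^+$, such that every representation of every $x\in O$ is regular and satisfies $a(\eta)q(\eta)=W_\eta(x)$.*

*Proof.* We argue by backward induction, shrinking $O$ finitely many times. Along with the maps $W_\eta$, we construct smooth $I\times J$ matrices $A_\xi(x)$ of rank $J$, whose range equals that of $a(\xi)$ in every representation of $x$.

Put $W_\eta=0$ at terminal nodes. For $\xi$ of date $T-1$, choose successors $\eta_1,\dots,\eta_J$ at which the vectors $r$ of the given representation are independent, and put $A_\xi(x)=[x(\eta_1),\dots,x(\eta_J)]$. This matrix has rank $J$ near $\bar x$. In any representation it equals $a(\xi)[r(\eta_1),\dots,r(\eta_J)]$, so both factors have rank $J$.

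Now let $\xi$ be an earlier node, and let $\eta_0\in\xi^+$. Choose $\eta_1,\dots,\eta_J$ as in Definition 4.5 for the given representation, and put

$$C(x)=[x(\eta_1),\dots,x(\eta_J),A_{\eta_0}(x),\dots,A_{\eta_J}(x)].$$

In any representation, $x(\eta_l)=a(\xi)r(\eta_l)-w_l$, where $w_l=a(\eta_l)q(\eta_l)$ lies in the range of $A_{\eta_l}(x)$. So $C(x)$ has independent columns if and only if both $[r(\eta_1),\dots,r(\eta_J)]$ and $[a(\xi),a(\eta_0),\dots,a(\eta_J)]$ do. The matrix $C(x)$ has this property at $\bar x$, and hence nearby.

In any representation of $x$, we can therefore write $r(\eta_0)=\sum_{l\ge1}\lambda_lr(\eta_l)$. Then

$$x(\eta_0)=\sum_{l\ge1}\lambda_lx(\eta_l)-w_0+\sum_{l\ge1}\lambda_lw_l.$$

This expresses $x(\eta_0)$ in the columns of $C(x)$. Let $\beta(x)$ be the block of $(C^{\top}C)^{-1}C^{\top}x(\eta_0)$ that corresponds to $A_{\eta_0}$. By uniqueness of coordinates, $w_0=-A_{\eta_0}(x)\beta(x)$. We take this smooth expression as $W_{\eta_0}(x)$.

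Having done this for all successors of $\xi$, we put $A_\xi(x)=[x(\eta_l)+W_{\eta_l}(x)]_{l=1}^J$ for one of the above choices of nodes. This matrix equals $a(\xi)[r(\eta_1),\dots,r(\eta_J)]$, which completes the induction. ∎

When $J=1$ and the shares sum to one, the lemma determines the whole representation:

$$q(\eta)=\sum_iW^i_\eta(x),\qquad r(\eta)=q(\eta)+\sum_ix^i(\eta),\qquad a(\eta^-)\,r(\eta)=x(\eta)+W_\eta(x). \tag{5.1}$$

By regularity, every non-terminal node has a successor with $r(\eta)\ne0$. Thus $(r,q,a)$ is given by a smooth function of $x$ near $\bar x$.

### 5.2 Proof of Theorem 4.6

Let $F$ be a notion of feasibility that does not fail robustly. The proof has three steps.

STEP 1: *Reduction to a scalar problem.* Since $Y$ contains no line and satisfies free disposal, its barrier cone has nonempty interior and lies in $\mathbb R^{\mathfrak D}_+$ (see [20], Corollary 14.2.1). So some price vector is bounded above on $Y$. By (F1), the function

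$$\varphi(x)=\sup\Big\{\sum_iz^i(\xi_0):\ z\in F,\ z=x\text{ on }\mathfrak D^+\Big\}$$

is bounded above by an affine function. By (F2) and closedness, it is upper semicontinuous, and the supremum is attained when it is finite.

By (F2), for a profile in $\mathcal Q$ the $F$-optima are the maximizers of $\sum_iu^i$ on $F$. They are thus the allocations for which $x$ maximizes $\varphi+V$ and $\sum_iz^i(\xi_0)=\varphi(x)$.

STEP 2: *Local rescaling.* Let $\bar z$ be $F$-optimal for a profile in $\mathcal Q$, and let $\bar x$ have a regular representation with shares $a$ and projects $g$. We claim that, for each $\xi\in\mathfrak D^+_-$,

$$\Big(\bar z^i+s\sum_ja^i_j(\xi)g^j_\xi\Big)_i\in F\qquad\text{for all small }|s|. \tag{5.2}$$

On the neighborhood $O$ given by Lemma 5.1, define a smooth vector field by

$$X(x)(\xi)=-W_\xi(x),\qquad X(x)(\eta)=x(\eta)+W_\eta(x)\quad(\eta\in\xi^+),$$

with all other components equal to zero. For every representation of $x\in O$, with shares $a'$ and projects $g'$, we have $X^i(x)=\sum_ja'^i_j(\xi)g'^j_\xi$. By (4.1), every pre-equilibrium with $x\in O$ satisfies $\sum_i\pi^i\cdot X^i(x)=0$.

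Alternative (b) of Theorem 2.1 would therefore make $F$ fail robustly. So $\varphi$ is locally constant along the integral curve of $X$ through $\bar x$.

This curve is $x(t)=\bar x+(e^t-1)X(\bar x)$. Indeed, $x(t)$ is represented by multiplying the projects at $\xi$ by $e^t$, so that $X(x(t))=e^tX(\bar x)=x'(t)$. Step 1 and (F2) now give (5.2).

STEP 3: *Global rescaling.* Take the data of the theorem and Vandermonde shares $a$. For $t\gg0$, put

$$z^i(t)=\sum_j\Big[a^i_j(\xi_0)g^j_{\xi_0}+\sum_{\xi\in\mathfrak D^+_-}t_\xi\,a^i_j(\xi)g^j_\xi\Big].$$

Each $z(t)$ has a regular representation, because the vectors $r$ at the successors of a given node are all multiplied by the same positive number. The set $S=\{t\gg0:z(t)\in F\}$ is relatively closed, and it contains $(1,\dots,1)$ by (F3).

Let $t\in S$. Since $\rho\cdot G_\xi=0$ for $\xi\ne\xi_0$, the plan $\sum_iz^i(t)$ maximizes $\rho$ on $Y$. By (F1), $z(t)$ is $F$-optimal for the profile

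$$u^i(z^i)=\rho\cdot z^i-\kappa\sum_{\eta\in\mathfrak D^+}h\big(z^i(\eta)-z^i(t)(\eta)\big),\qquad0<\kappa<\min_\eta\rho(\eta),$$

which belongs to $\mathcal Q$.

By Step 2, the intersection of $S$ with any open half-line obtained by varying one coordinate is open. It is also closed in that half-line. Changing one coordinate at a time, we find that $S$ is the whole positive orthant. Property (F1) and the closedness of $Y$ give (4.5). ∎

### 5.3 Proof of Theorem 4.7

The "if" parts of (a) and (c) are Theorem 4.3. The remaining assertions take five steps.

STEP 1: *The technology is a chain.* Suppose that some notion does not fail robustly. This is the case whenever the Second Theorem holds for some $(F,R)$.

By (H), every going concern has a nondegenerate family $r$, so (4.5) applies to it. Its project at $\xi_0$ therefore belongs to $K_{\xi_0}=Y\cap E_{\xi_0}$. Its project at $\xi\ne\xi_0$ belongs to the cone $K_\xi$ of recession directions of $Y$ that lie in $E_\xi$.

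The set $\sum_\xi K_\xi-\mathbb R^{\mathfrak D}_+$ is contained in $Y$. It is convex, satisfies free disposal, is closed by Lemma 2.3, and contains all going concerns. By (H), it equals $Y$. This proves (a).

From now on, the Second Theorem holds for $(F,R)$, and $(K_\xi)$ is any decomposition of the chain $Y$.

STEP 2: *Regular optima belong to $F^*$.* Let $z$ be $F$-optimal for a profile in $\mathcal Q$, and suppose that it has a regular representation. Let $(z,y,q,a,\pi)$ be an $R$-equilibrium. Its state is regular by Lemma 5.1, and $y$ maximizes some price vector $\rho$ on $Y$.

By (5.2) and (F1), $y+sg_\xi\in Y$ for small $|s|$ and all $\xi\in\mathfrak D^+_-$. Hence $\rho\cdot g_\xi=0$, and $\rho$ supports $(y,q)$. Lemma 3.3 gives $g_\xi\in K_\xi$ for all $\xi$, so $z\in F^*$.

STEP 3: *The criterion.* Let $(y,q,a,\pi)$ be a list as in (b), and let $\rho$ be its price vector (4.3). By (4.1), $\rho\cdot g_\xi=0$ for $\xi\ne\xi_0$, so $\rho$ supports $(y,q)$. Let $\bar z$ be an allocation financed by $(y,q,a)$. It belongs to $F$ by (F3). We shall make it $F$-optimal, with state prices $\pi$.

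Choose $C^2$ functions $v^i_\eta$ with negative second derivative such that

$$v^i_\eta(0)=0,\qquad (v^i_\eta)'(0)=\pi^i(\eta),\qquad 0<(v^i_\eta)'(+\infty)<\rho(\eta)<(v^i_\eta)'(-\infty).$$

For $\delta>0$, consider the profile in $\mathcal Q$ given by

$$V_\delta(x)=\sum_{i,\eta}\delta\,v^i_\eta\Big(\frac{x^i(\eta)-\bar x^i(\eta)}{\delta}\Big),$$

and put $\Gamma(z)=\sum_i[u^i(z^i)-u^i(\bar z^i)]$.

On $F$ we have $\rho\cdot\sum_i(z^i-\bar z^i)\le0$. Each function $v^i_\eta(s)-\rho(\eta)s$ tends to $-\infty$ at least linearly as $|s|\to\infty$. Hence

$$\Gamma(z)\le C\delta-c\|x-\bar x\|\qquad(z\in F),$$

where, here and below, the positive constants do not depend on $\delta$. So an $F$-optimum $z'$ exists, with $\Gamma(z')\ge0$ and $\|x'-\bar x\|\le C\delta/c$. The arguments of the functions $v^i_\eta$ at $x'$ thus stay in a fixed compact interval, on which the second derivatives are bounded away from zero. Consequently,

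$$0\le\Gamma(z')\le\sum_i\pi^i\cdot(z'^i-\bar z^i)-\frac{c'}{\delta}\|x'-\bar x\|^2. \tag{5.3}$$

Take an $R$-equilibrium with allocation $z'$, shares $a'$ and projects $g'$. For small $\delta$, it is regular by Lemma 5.1, and $g'_\xi\in K_\xi$ by Step 2. By (3.2), the sum in (5.3) is the sum over $\xi$ of

$$\sum_i(a'^i-a^i)\,\pi^i\cdot g_\xi+\sum_ia^i\,\pi^i\cdot(g'_\xi-g_\xi)+\sum_i(a'^i-a^i)\,\pi^i\cdot(g'_\xi-g_\xi),$$

where the shares are those at $\xi$.

The first term is nonpositive by (4.1). The second is nonpositive because $g_\xi$ maximizes $\rho$ on $K_\xi$. In the third, the coordinate $\xi_0$ contributes nothing, since $\pi^i(\xi_0)=1$ and the shares sum to one. By (5.1), this term is $O(\|x'-\bar x\|^2)$.

For small $\delta$, inequality (5.3) therefore forces $x'=\bar x$ and $\Gamma(z')=0$. Hence $\sum_iz'^i=y$. By (5.1), the equilibrium has shares $a$ and the future stock prices of $q$. Its state prices are the gradients $\pi^i$, and (4.1) then determines its initial stock price to be $q(\xi_0)$. Thus $(y,q,a,\pi)\in R$, which proves (b).

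STEP 4: *States with disagreement.* Let $y$ be a going concern, with $\rho$ supporting $(y,q)$, and put $q(\xi_0)=\sum_{\eta\in\xi_0^+}\rho(\eta)r(\eta)$. Fix $\xi\in\mathfrak D_-$. Let $p$ be the vector of ratios of $\rho$ at $\xi$, and let $r_\xi$ be the payoff of $g_\xi$. Take any $\tilde p\gg0$ with $\tilde p\cdot r_\xi=p\cdot r_\xi$.

Choose Vandermonde shares with $a^1(\xi)$ so small that

$$\hat p=\frac{p-a^1(\xi)\tilde p}{1-a^1(\xi)}\gg0.$$

Define price vectors $\pi^i$ by their ratios. At $\xi$, consumer 1 has the ratios $\tilde p$ and all the others have $\hat p$. At every other node, all consumers have the ratios of $\rho$.

Then (4.1) holds with equality for everyone. Since $\pi^i(\xi)=\rho(\xi)$ for all $i$, formula (4.3) returns $\rho$. By Step 3, $(y,q,a,\pi)\in R$.

STEP 5: *Both theorems force a Diamond chain.* Suppose that the First Theorem also holds. The list of Step 4 gives an $R$-equilibrium for the linear profile $u^i(z^i)=\pi^i\cdot z^i$. Its allocation $z$ is $F$-optimal, so by (F2) it maximizes $\sum_i\pi^i\cdot z^i$ on $F$.

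For any going concern $y'$, property (F3) gives $(y',0,\dots,0)\in F$. Therefore

$$\pi^1\cdot y'\le\sum_i\pi^i\cdot z^i=y(\xi_0)+q(\xi_0)=\pi^1\cdot y.$$

By (H), $y$ maximizes $\pi^1$ on $Y$. So $\pi^1$ supports $(y,q)$, and Lemma 3.3 shows that $(\tilde p,r_\xi)$ is a pair for $K_\xi$, in the sense of Section 2.

Every positive pair for $K_\xi$ comes from a going concern. To see this, start from any going concern, replace its project and its ratios at $\xi$ by those of the pair, and apply Lemma 3.3. Thus $K_\xi$ satisfies the hypothesis of Lemma 2.2, and the projects at $\xi$ of all going concerns have proportional payoffs.

For $\xi\ne\xi_0$, these projects are themselves proportional. Indeed, after rescaling, two of them differ at most in the coordinate $\xi$, and each maximizes a strictly positive vector on the cone $K_\xi$. They are therefore equal.

Replace each cone $K_\xi$ by the half-line that contains these projects. Replace $K_{\xi_0}$ by its intersection with $\mathbb R\mathbf 1_{\xi_0}+\mathbb R_+\gamma_{\xi_0}$, where $\gamma_{\xi_0}$ is the common direction of the initial payoffs. The resulting Diamond chain is contained in $Y$, is closed by Lemma 2.3, and contains all going concerns. By (H), it equals $Y$. This proves (c). ∎

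### 5.4 Proof of Corollary 4.8

Suppose that the Second Theorem holds with the criterion (4.2) for some $F$. Then $Y$ is a chain. Apply Step 4 above at $\xi=\xi_0$ with $\tilde p\ne p$, which is possible because the root has at least two successors. The resulting list belongs to the criterion, so $y$ maximizes $\bar\pi$ on $Y$.

At some node $\eta$ of date 1, we have $\pi^1(\eta)\ne\pi^2(\eta)=\dots=\pi^I(\eta)$. Since $T\ge2$, this node is not terminal, and $q(\eta)>0$. By (4.1) and (4.2),

$$\bar\pi\cdot g_\eta=q(\eta)\sum_i\big(a^i(\eta)-a^i(\xi_0)\big)\pi^i(\eta)=q(\eta)\big(a^1(\eta)-a^1(\xi_0)\big)\big(\pi^1(\eta)-\pi^2(\eta)\big).$$

Distinct Vandermonde columns have distinct first coordinates, so this number is not zero. But $y+sg_\eta\in Y$ for all $s\ge-1$, by Lemma 3.3. Hence $y$ does not maximize $\bar\pi$, a contradiction. ∎
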